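\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,tabularx}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bk}{\bm{k}}
\newcommand{\br}{\bm{r}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bgamma}{\bm{\gamma}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Hcal}{\mathcal{H}}
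\newcommand{\Pcal}{\mathcal{P}}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of the Optimal ReLU Approximation Rate\\ for Smooth Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nagler recently showed that ReLU networks of width $O(N)$, depth $O(L)$, and parameters bounded by one approximate the H\"older ball $\Hcal_1^s([0,1]^D)$ uniformly at the optimal rate $(N^2L^2\log N)^{-s/D}$. This article gives a short, self-contained proof of the full theorem: for all $s$, $D$, $N$, and $L$, with constants polynomial in $D$. We use Taylor polynomials on a slightly coarser grid and read their remainders from one small dictionary shared by all cells. This removes the need to compress the Taylor coefficients. A single squaring network then provides exact multiplication, localization, and digit extraction.
\end{abstract}

\section{Introduction}
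\label{sec:introduction}

How accurately a network of given size can approximate a smooth function is a classical question in the theory of neural networks. For ReLU networks of width $N$, depth $L$, and bounded parameters, the answer is limited by counting. It takes order $\epsilon^{-D/s}$ bits to describe a member of the H\"older ball $\Hcal_1^s([0,1]^D)$ to uniform accuracy $\epsilon$ \citep{kolmogorov1959}, and such a network carries order $N^2L^2\log N$ bits at the relevant resolution \citep{ou2024covering}. The best error one can hope for is therefore of order
\begin{align*}
    \epsilon_{N,L}=(N^2L^2\log N)^{-s/D}.
\end{align*}

This limit was reached in stages. After the first rates of \citet{yarotsky2017error}, the optimal exponent for deep, narrow networks was found by \citet{yarotsky2018} and \citet{yarotsky2020}, and extended to Sobolev and Besov classes by \citet{siegel2023}. \citet{lu2021} treated width and depth jointly, up to logarithmic factors. Without a bound on the parameters, \citet{shen2022} obtained $\epsilon_{N,L}$ for $s\le1$ and \citet{yang2025} obtained $(NL)^{-2s/D}$ for all $s$. With bounded parameters, \citet{ou2024covering} obtained $\epsilon_{N,L}$ for $s=D=1$, and \citet{nagler2026} finally did so for all $s$ and $D$.

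To our knowledge, Nagler's is the only proof of the full statement. It uses Taylor polynomials on order $N^2L^2\log N$ cells, so it must compress their coefficients to a bounded number of digits per cell. To this end, it joins the rows of each coefficient array by Hermite bridges, stores higher-order differences, and inverts them by a segmented Taylor--Newton recursion. Interpolation, digit extraction, localization, and monomials each need a further construction; see Table~\ref{tab:comparison}.

\begin{table}[t]
    \centering
    \footnotesize
    \renewcommand{\arraystretch}{1.25}
    \begin{tabularx}{\textwidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
        \hline
        Task & \citet{nagler2026} & This article\\
        \hline
        Saving the logarithm & Higher-order differences and a recursive Taylor--Newton decoder & One lookup in a shared dictionary\\
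        Dimension $D\ge2$ & Hermite bridges between rows & No extra construction\\
        Storing $N^2L$ numbers & Interpolation by a slope-jump decomposition & Formula \eqref{eq:lookup}\\
        Multiplication & Approximate, with error propagation & Exact, by \eqref{eq:product}\\
        Localization & Nested staircase networks & Division, by \eqref{eq:floor}\\
        Digit extraction & Iterated reduced-alphabet decoder & Division, by \eqref{eq:floor} and \eqref{eq:digit}\\
        Cell boundaries & Median of $2D+1$ shifts & The same\\
        \hline
    \end{tabularx}
    \caption{The ingredients of the two proofs.}
    \label{tab:comparison}
\end{table}

\medskip
\noindent\textit{Main results.}
We prove the same theorem without compressing any coefficient. The proof rests on two observations.

First, a rescaled Taylor remainder is as smooth as the target. We use fewer cells, by a factor $\log(NL)$, so that all coefficients can be stored in full. This costs a factor $(\log(NL))^{s/D}$ in accuracy. To recover it, the rescaled remainders are needed only to accuracy $(\log(NL))^{-s/D}$, and at this resolution a list of \emph{all possible} remainders fits into a table of $NL$ numbers. Each cell stores the position of its remainder in the list.

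Second, the floor function is a difference quotient of the piecewise-linear square. One network therefore multiplies and divides integers of order $L\log N$ bits exactly. Together with table lookup, this turns the construction into a short program on integers, whose length does not depend on $N$ or $L$.

The dictionary idea is due to \citet{yarotsky2017error,yarotsky2017cache}, who traces it to \citet{shannon1949}. He used a ``cache'' of rescaled remainders to approximate univariate Lipschitz functions at rate $(L\log L)^{-1}$ with fixed width. Our contribution is to show that it works for every smoothness and dimension and, combined with exact arithmetic, gives the optimal rate directly. The sources of the other components are named where they are used.

\medskip
\noindent\textit{Outline.}
Section~\ref{sec:setup} fixes the notation and Section~\ref{sec:main} states the theorem. Section~\ref{sec:construction} presents the construction, and Section~\ref{sec:discussion} comments on it. The appendices contain complete proofs, which use no result from the literature.

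\section{Setup and Notation}
\label{sec:setup}

Throughout, $s>0$ is real, $D,L\ge1$ and $N\ge2$ are integers, and $m=\lceil s\rceil-1$. The constants hidden by $\lesssim$ and $O(\cdot)$ depend \emph{only on $s$}. We write $[J]=\{0,\dots,J-1\}$, apply $\lfloor\cdot\rfloor$ to vectors coordinatewise, and use natural logarithms. We often use that $NL\le N^L$.

\begin{definition}[H\"older ball]
    For $f\in C^m([0,1]^D)$, let
    \begin{align*}
        |f|_s=\max_{\|\balpha\|_1=m}\ \sup_{\bx\ne\by}
        \frac{|\partial^{\balpha}f(\bx)-\partial^{\balpha}f(\by)|}{\|\bx-\by\|_\infty^{s-m}}.
    \end{align*}
    The ball $\Hcal_1^s([0,1]^D)$ is the set of all such $f$ with $|f|_s\le1$ and $\|\partial^{\balpha}f\|_\infty\le1$ for $\|\balpha\|_1\le m$.
\end{definition}

From now on, $\balpha\in\N_0^D$ ranges over the multi-indices with $\|\balpha\|_1\le m$. There are at most $(D+1)^m$ of them.

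\begin{definition}[ReLU networks]
    Let $\sigma(t)=\max\{t,0\}$ act coordinatewise. A network of depth $\ell\ge0$ is a map
    \begin{align*}
        \phi=A_\ell\circ\sigma\circ A_{\ell-1}\circ\cdots\circ\sigma\circ A_0,
        \qquad A_i(\bz)=W_i\bz+\bv_i.
    \end{align*}
    Its width is the largest dimension of its $\ell$ hidden layers. Its parameters are the entries of the $W_i$ (weights) and of the $\bv_i$ (biases). We denote by $\Fcal_{d,1}(w,\ell,B)$ the networks $\R^d\to\R$ of width at most $w$ and depth $\ell$ with parameters in $[-B,B]$.
\end{definition}

It is convenient to measure size in multiples of the given budget $(N,L)$.

\begin{definition}[Cost]
    A real function on a set $X\subseteq\R^d$ has \emph{cost} at most $A\in\N_+$ if it agrees on $X$ with a network in $\Fcal_{d,1}(AN,AL,1)$.
\end{definition}

Depth smaller than $AL$ is also sufficient, because the identity $t=\sigma(t)-\sigma(-t)$ lets us append layers.

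\section{Main Result}
\label{sec:main}

The following is Theorem~3.1 of \citet{nagler2026}, with the polynomial dependence on $D$ made explicit.

\begin{theorem}[Approximation]
    \label{thm:main}
    For all $s>0$ and $D\in\N_+$, there are $A\in\N_+$ and $C\ge1$ with the following property. For all $N\ge2$, $L\in\N_+$, and $f\in\Hcal_1^s([0,1]^D)$, some $\phi\in\Fcal_{D,1}(AN,AL,1)$ satisfies
    \begin{align*}
        \sup_{\bx\in[0,1]^D}|f(\bx)-\phi(\bx)|\le C\,(N^2L^2\log N)^{-s/D}.
    \end{align*}
    One can take $A\lesssim D^{\max\{2,\lceil s\rceil\}}\log(2D)$ and $C\lesssim D^{\lceil s\rceil-1}$.
\end{theorem}

\citet{nagler2026} also derives a matching lower bound and the minimax rate for regression, using results of \citet{ou2024covering}. Those arguments do not depend on how the network is built, and we do not repeat them.

\section{Construction and Proof Ideas}
\label{sec:construction}

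We first describe $f$ by a few tables (Section~\ref{sec:dictionary}). We then show that networks can do integer arithmetic and read tables (Sections~\ref{sec:arithmetic} and~\ref{sec:tables}), and pass from integer to real inputs (Section~\ref{sec:median}). The pieces are combined by the rule that the costs of successive steps add up (Lemma~\ref{lem:calculus}).

\subsection{A Dictionary of Taylor Remainders}
\label{sec:dictionary}

We work with the class
\begin{align*}
    \Gcal=\bigl\{g\in C^m([0,1]^D): |g|_s\le1,\ |\partial^{\balpha}g(\bm 0)|\le1\text{ for all }\balpha\bigr\}
    \supseteq\Hcal_1^s([0,1]^D).
\end{align*}
For $g\in\Gcal$, the derivatives of order $m$ are bounded by $2$. If those of order $k\ge1$ are bounded by $b\ge1$, the mean value theorem bounds those of order $k-1$ by $1+Db\le(D+1)b$. With $\Lambda=2(D+1)^m$, it follows that
\begin{align}
    \label{eq:bounds}
    \|\partial^{\balpha}g\|_\infty\le2(D+1)^{m-\|\balpha\|_1}\le\Lambda,
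    \qquad
    |g(\bx)-g(\by)|\le\Lambda\|\bx-\by\|_\infty^{\min\{s,1\}}.
\end{align}
The advantage of $\Gcal$ is that it is closed under zooming in on a cell, up to a polynomial described by integers.

\begin{proposition}[Self-similarity]
    \label{prop:zoom}
    Let $g\in\Gcal$, $K\in\N_+$, and $\bbeta\in[K]^D$. There are integers $a_{\balpha}(\bbeta)$ with $|a_{\balpha}(\bbeta)|\le\Lambda K^s$ and a function $g_{\bbeta}\in\Gcal$ such that
    \begin{align}
        \label{eq:zoom}
        K^sg\Bigl(\frac{\bbeta+\bu}{K}\Bigr)
        =\sum_{\balpha}a_{\balpha}(\bbeta)\frac{\bu^{\balpha}}{\balpha!}+g_{\bbeta}(\bu),
        \qquad\bu\in[0,1]^D.
    \end{align}
\end{proposition}

Iterating \eqref{eq:zoom} with $K=2$ and counting the integers gives the entropy bound of \citet{kolmogorov1959}, by a multiscale argument in the spirit of \citet{birman1967}. We need it in the form of a table.

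\begin{proposition}[Dictionary]
    \label{prop:dictionary}
    For every $T\ge2$, there are $I,M\in\N_+$ with $IM^D\le T$ and a table $\Psi\colon[I]\times[M]^D\to[-\Lambda,\Lambda]$ such that every $g\in\Gcal$ has a label $t\in[I]$ with
    \begin{align*}
        \sup_{\bu\in[0,1)^D}\bigl|g(\bu)-\Psi(t,\lfloor M\bu\rfloor)\bigr|\lesssim D^m(\log T)^{-s/D}.
    \end{align*}
\end{proposition}

\subsection{Multiplication and Division from One Square}
\label{sec:arithmetic}

Consider the function
\begin{align*}
    S(x)=x^2-\dist(x,\Z)^2.
\end{align*}
For $k\in\Z$ and $|x-k|\le1/2$, it equals $2kx-k^2$. Its \emph{values} at the integers are exact squares, and its \emph{slope} is twice the nearest integer. Hence
\begin{align}
    \label{eq:product}
    ab&=\tfrac14\bigl(S(a+b)-S(a-b)\bigr)
    &&\text{for }a,b\in\Z,\\
    \label{eq:floor}
    \lfloor x\rfloor&=\tfrac b2\bigl(S(x-\tfrac12+\tfrac1b)-S(x-\tfrac12)\bigr)
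    &&\text{for }b\in\N_+\text{ and }x-\lfloor x\rfloor\le1-\tfrac1b.
\end{align}
The function $S$ is a rescaled variant of the squaring network of \citet{yarotsky2017error}, which builds on the sawtooth of \citet{telgarsky2016} and was adapted to width $N$ by \citet{lu2021}. A related use of differences occurs in \citet{vardi2022}, who read single bits from two shifted sawtooth evaluations.

\begin{proposition}[Exact arithmetic]
    \label{prop:arithmetic}
    Let $c\in\N_+$ and $Q=N^{cL}$, and fix an integer $1\le b\le Q$. The following functions have cost $O(c)$:
    \begin{enumerate}[(i)]
        \item the product of two integers in $[-Q,Q]$;
        \item the floor function on $\{x\in[0,Q]:x-\lfloor x\rfloor\le1-1/b\}$;
        \item the quotient and the remainder of an integer in $[0,Q]$ on division by $b$.
    \end{enumerate}
\end{proposition}

\subsection{Storing and Retrieving Tables}
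\label{sec:tables}

A network has order $N^2L$ weights, and each can hold one table entry, as in the wide networks of \citet{kohler2021}. For entries $y_i\in[0,1]$, $a\in[NL]$, and $b\in[N]$, we have
\begin{align}
    \label{eq:lookup}
    y_{aN+b}=\sum_{j\in[N]}\sigma\bigl(Y_j-|b-j|\bigr),
    \qquad
    Y_j=\sum_{k\in[NL]}y_{kN+j}\,\sigma\bigl(1-|a-k|\bigr).
\end{align}
Indeed, $Y_j=y_{aN+j}\in[0,1]$, so only the term $j=b$ contributes.

Several short integers can share one weight as its digits, which is the principle behind bit extraction \citep{bartlett1998}. With exact arithmetic, no separate decoder is needed. For integers $y_i\in[\zeta]$ and $b\in[q]$,
\begin{align}
    \label{eq:digit}
    y_{aq+b}=\Bigl\lfloor\frac{\theta_a\,\zeta^b}{\zeta^{q-1}}\Bigr\rfloor\bmod\zeta,
    \qquad
    \theta_a=\sum_{j\in[q]}y_{aq+j}\,\zeta^{q-1-j}.
\end{align}

\begin{proposition}[Table lookup]
    \label{prop:tables}
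    Let $c,J\in\N_+$. The map $i\mapsto y_i$ on $[J]$ has cost $O(c)$ in each of the following cases:
    \begin{enumerate}[(i)]
        \item $J\le N^2L$, and the $y_i$ are real numbers with $|y_i|\le N^{cL}$;
        \item $J\le N^2L^2\log N/\log(NL)$, and the $y_i$ are integers with $|y_i|\le(NL)^c$.
    \end{enumerate}
\end{proposition}

\subsection{Median Smoothing}
\label{sec:median}

A real input must first be rounded to a lattice, and \eqref{eq:floor} fails just below the integers. The standard remedy is to take a median over several shifts \citep{lu2021,siegel2023,hong2024}. We use the $2D+1$ diagonal shifts of \citet{nagler2026}.

\begin{proposition}[From the lattice to the cube]
    \label{prop:median}
    Let $c,R\in\N_+$ with $\max\{R,2D+1\}\le N^{cL}$, and let $F\colon[R]^D\to\R$ have cost at most $A_0$. There is a function $\phi$ of cost $O(DA_0+D^2c)$ such that, for every $\bx\in[0,1]^D$, the value $\phi(\bx)$ lies in the convex hull of
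    \begin{align*}
        \bigl\{F(\bk):\bk\in[R]^D,\ \|\bk/R-\bx\|_\infty\le2/R\bigr\}.
    \end{align*}
\end{proposition}

\subsection{Completing the Proof}
\label{sec:completing}

Fix $f\in\Hcal_1^s([0,1]^D)$ and set
\begin{align*}
    T=NL,
    \qquad
    K=\biggl\lfloor\Bigl(\frac{N^2L^2\log N}{\log T}\Bigr)^{1/D}\biggr\rfloor.
\end{align*}
Since $\log N\le\log T\le L\log N$, we have $1\le K^D\le T^2$. Apply Proposition~\ref{prop:zoom} to $f$ for each $\bbeta\in[K]^D$, and let $t(\bbeta)$ be the label of the remainder $f_{\bbeta}$ in Proposition~\ref{prop:dictionary}. Define $\widetilde f$ on $[0,1)^D$ by
\begin{align}
    \label{eq:approximant}
    \widetilde f\Bigl(\frac{\bbeta+\bu}{K}\Bigr)
    =K^{-s}\Bigl(\sum_{\balpha}a_{\balpha}(\bbeta)\frac{\bu^{\balpha}}{\balpha!}
    +\Psi\bigl(t(\bbeta),\lfloor M\bu\rfloor\bigr)\Bigr),
    \qquad\bu\in[0,1)^D.
\end{align}
Because $\lfloor y\rfloor\ge y/2$ for $y\ge1$, the two factors $\log T$ cancel in the error:
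\begin{align}
    \label{eq:error}
    \sup_{[0,1)^D}|f-\widetilde f|
    \lesssim D^mK^{-s}(\log T)^{-s/D}
    \le2^sD^m\epsilon_{N,L}.
\end{align}
The tables $a_{\balpha}$ and $t$ fit Proposition~\ref{prop:tables}(ii), and $\Psi$ fits Proposition~\ref{prop:tables}(i). A network can therefore evaluate \eqref{eq:approximant} exactly on a fine lattice, and Proposition~\ref{prop:median} extends it to the cube. Appendix~\ref{app:main} checks the sizes.

\section{Discussion}
\label{sec:discussion}

The proof separates the analysis from the network. Smoothness enters only through \eqref{eq:bounds} and \eqref{eq:zoom}, and the statements about networks make no reference to it. The target affects only the tables $a_{\balpha}$ and $t$.

Multiscale expansions have been used before to remove logarithmic factors, by \citet{siegel2023} and \citet{yang2025} for feedforward networks and by \citet{huang2026} for recurrent ones. There, the network evaluates a growing number of levels, and its resources must be divided among them. Here the levels serve only to count the dictionary, and the network never evaluates them.

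We have not tried to minimize $A$. For brevity, all steps are run one after another, so the depth grows polynomially in $D$ even where the steps could be run in parallel, as they are in \citet{nagler2026}.

\section*{AI Use Statement}

The proofs and the text of this article were produced by an AI model (Claude).

\appendix

\section{Network Calculus}
\label{app:calculus}

We need two routine facts. Variants of the first appear in \citet{ou2024three} and \citet{nagler2026}.

\begin{lemma}[Rescaling and composition]
    \label{lem:calculus}
    \leavevmode
    \begin{enumerate}[(i)]
        \item Let $c\in\N_+$, and let $\phi$ be a real-valued network of width at most $cN$ and depth $\ell\le cL$. If its biases and the entries of $W_0$ are bounded by $N^{cL}$, and its other weights by $2$, then $\phi$ has cost at most $3c$. This includes affine functions with coefficients bounded by $N^{cL}$.
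        \item Suppose a function of $d$ variables is evaluated by a fixed sequence of $k$ steps, where step $i$ applies a function of cost at most $c_i$ to a subset of the variables and earlier results. Then it has cost $O(d+c_1+\dots+c_k)$.
    \end{enumerate}
\end{lemma}

\begin{proof}
    (i) Divide $W_0$ by $N^{cL}$, every other $W_i$ by $N$, and $\bv_i$ by $N^{cL+i}$. All parameters now lie in $[-1,1]$. By positive homogeneity of $\sigma$, the new network computes $t=\phi/N^{cL+\ell}$. A layer with $N$ copies each of $\sigma(t)$ and $\sigma(-t)$ yields $Nt$ as a sum with coefficients $\pm1$. Appending $cL+\ell$ such layers restores $\phi$.

    (ii) Place the networks of the steps one after another. Before each, insert a layer holding $\sigma(t)$ and $\sigma(-t)$ for every variable or earlier result $t$, and carry these units unchanged through the layers of the step. The step reads $t$ as $\sigma(t)-\sigma(-t)$, so all parameters remain in $[-1,1]$. The width is at most $N\max_ic_i+2(d+k)$, and the depth is at most $\sum_i(c_iL+1)$.
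\end{proof}

Below, we combine steps and apply affine maps by this lemma without further mention.

\section{Proofs of the Propositions in Section~\ref{sec:construction}}
\label{app:propositions}

\subsection{Proof of Proposition~\ref{prop:zoom}}

Let $h(\bu)$ be the left side of \eqref{eq:zoom}. The chain rule gives $|h|_s\le|g|_s\le1$ and, with \eqref{eq:bounds}, $|\partial^{\balpha}h(\bm0)|\le\Lambda K^s$. Let $a_{\balpha}(\bbeta)$ be $\partial^{\balpha}h(\bm0)$ rounded toward zero to an integer, and define $g_{\bbeta}$ by \eqref{eq:zoom}. Then $\partial^{\balpha}g_{\bbeta}(\bm0)$ is the rounding error, which lies in $[-1,1]$. Subtracting a polynomial of degree at most $m$ does not change $|\cdot|_s$, so $g_{\bbeta}\in\Gcal$. \qed

\subsection{Proof of Proposition~\ref{prop:dictionary}}

Let $\Pcal$ be the set of polynomials $\sum_{\balpha}a_{\balpha}\bu^{\balpha}/\balpha!$ with integers $|a_{\balpha}|\le2^s\Lambda$. Then
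\begin{align*}
    \log|\Pcal|\le(D+1)^m\log(2^{s+1}\Lambda+1)\lesssim D^{m+1}.
\end{align*}
We define finite sets $\Ccal_j$ of functions on $[0,1)^D$. Let $\Ccal_0=\{0\}$, and let $\Ccal_{j+1}$ consist of all $\psi$ such that $\bu\mapsto2^s\psi((\bbeta+\bu)/2)$ belongs to $\Pcal+\Ccal_j$ for each $\bbeta\in\{0,1\}^D$.

Every $g\in\Gcal$ is within uniform distance $\Lambda2^{-js}$ of a member of $\Ccal_j$. For $j=0$ this is \eqref{eq:bounds}. The induction step follows by applying Proposition~\ref{prop:zoom} with $K=2$ and approximating each $g_{\bbeta}$ from $\Ccal_j$. Moreover, $\log|\Ccal_{j+1}|\le2^D(\log|\Pcal|+\log|\Ccal_j|)$. With $M_j=2^{j\lceil s\rceil}$, this gives
\begin{align*}
    \log\bigl(|\Ccal_j|M_j^D\bigr)
    \le(2^D+2^{2D}+\dots+2^{jD})\log|\Pcal|+jD\lceil s\rceil
    \lesssim D^{m+1}2^{jD}.
\end{align*}
The number $|\Ccal_j|M_j^D$ equals one for $j=0$ and tends to infinity. Fix the largest $j$ for which it is at most $T$. Then $\log T\lesssim D^{m+1}2^{(j+1)D}$. Taking $D$th roots and using $D^{1/D}\le2$, we obtain $2^{-js}\lesssim(\log T)^{-s/D}$.

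Write $M=M_j$ and $\Ccal_j=\{\psi_t:t\in[I]\}$ with $I=|\Ccal_j|$. Let $\Psi(t,\bgamma)$ be the point of $[-\Lambda,\Lambda]$ nearest to $\psi_t(\bgamma/M)$. Given $g\in\Gcal$, choose $\psi_t$ within $\Lambda2^{-js}$ of $g$. For $\bgamma=\lfloor M\bu\rfloor$, the bounds \eqref{eq:bounds} yield
\begin{align*}
    |g(\bu)-\Psi(t,\bgamma)|
    &\le|g(\bu)-g(\bgamma/M)|+|g(\bgamma/M)-\psi_t(\bgamma/M)|\\
    &\le\Lambda M^{-\min\{s,1\}}+\Lambda2^{-js}
    \le2\Lambda2^{-js}
    \lesssim D^m(\log T)^{-s/D}.\tag*{\qedsymbol}
\end{align*}

\subsection{Proof of Proposition~\ref{prop:arithmetic}}

It suffices to show that $S$ has cost $O(c)$ on $[-2Q,2Q]$. Parts (i) and (ii) then follow from \eqref{eq:product} and \eqref{eq:floor}. Part (iii) follows from (ii), because the fractional part of $a/b$ is at most $1-1/b$ for every integer $a$, and the remainder is $a-b\lfloor a/b\rfloor$.

Let $\rho_k(x)=\dist(x,N^{-k}\Z)$. For $k\ge1$, we have $\rho_k=\rho_k\circ\rho_{k-1}$, because $\rho_{k-1}(x)\in\pm x+N^{-k}\Z$. Put $\eta=N^{-k}$. For $y$ in $[0,N\eta/2]$, which is the range of $\rho_{k-1}$,
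\begin{equation}
    \label{eq:fold}
    \begin{aligned}
        \rho_k(y)&=\sigma(y)+2\sum_{i=1}^{N-1}(-1)^i\sigma(y-i\eta/2),\\
        y^2-\rho_k(y)^2&=2\eta\sum_{i\in[N],\ i\text{ odd}}\sigma(y-i\eta/2).
    \end{aligned}
\end{equation}
The first line holds because the slope of $\rho_k$ alternates between $1$ and $-1$ at the multiples of $\eta/2$. In the second, the left side equals $2ay-a^2$, where $a$ is the point of $\eta\Z$ nearest to $y$. It thus vanishes on $[0,\eta/2]$, and its slope grows by $2\eta$ at each odd multiple of $\eta/2$.

For $|x|\le1/2$, set $y_k=\rho_k(x)$ and $z_k=x^2-y_k^2\ge0$. Then $y_0=\sigma(x)+\sigma(-x)$, $z_0=0$, and
\begin{align*}
    y_k=\rho_k(y_{k-1}),
    \qquad
    z_k=\sigma(z_{k-1})+y_{k-1}^2-\rho_k(y_{k-1})^2.
\end{align*}
By \eqref{eq:fold}, each update takes one hidden layer of $N+1$ units. Hence $x\mapsto z_\ell(x)$ is computed by a network of width $N+1$ and depth $\ell+1$ with parameters in $[-2,2]$. For $\ell=cL+2$, it has cost $O(c)$ by Lemma~\ref{lem:calculus}(i). Finally, $S(x)=N^{2\ell}z_\ell(x/N^\ell)$ for $|x|\le N^\ell/2$, and $N^\ell/2\ge2Q$. \qed

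\subsection{Proof of Proposition~\ref{prop:tables}}

(i) After padding the table and an affine change of the output, we may assume that $J=N^2L$ and $y_i\in[0,1]$. Since $J\le N^{2L}$, Proposition~\ref{prop:arithmetic} splits the index as $i=aN+b$ at cost $O(1)$. It remains to evaluate \eqref{eq:lookup}.

We accumulate the $N$ sums $Y_j$ in $L$ rounds, each treating $N$ values of $k$. A round has one layer with the $2N$ units $\sigma(\pm(a-k))$ and one with the $N$ units $\sigma(1-|a-k|)$. Both layers also carry $a$, $b$, and the $N$ partial sums, which are nonnegative and pass through $\sigma$ unchanged. After the last round, one layer computes $\sigma(Y_j)$ and $\sigma(\pm(b-j))$, and another computes $\sigma(Y_j-|b-j|)$. This network has width $3N+2$, depth $2L+2$, weights in $[-1,1]$, and biases bounded by $NL\le N^L$. It has cost $O(1)$ by Lemma~\ref{lem:calculus}(i).

(ii) Set $\zeta=(NL)^{c+2}$ and $q=\lceil L\log N/\log(NL)\rceil$. Then
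\begin{align*}
    q\le L,
    \qquad
    J\le N^2Lq\le N^{2L},
    \qquad
    (NL)^q\le N^L\cdot NL\le N^{2L}.
\end{align*}
After padding the table and adding $(NL)^c$ to all entries, we may assume that $J=N^2Lq$ and $y_i\in[\zeta]$. We evaluate \eqref{eq:digit}. One division splits the index as $i=aq+b$, with $a\in[N^2L]$ and $b\in[q]$. Part (i) provides the two lookups $a\mapsto\theta_a$ and $b\mapsto\zeta^b$. One product and two divisions, by the fixed numbers $\zeta^{q-1}$ and $\zeta$, then give $y_i$. All integers involved are at most $N^{4(c+2)L}$, because $\zeta^{2q}$ is. Each of these steps therefore has cost $O(c)$. \qed

\subsection{Proof of Proposition~\ref{prop:median}}

Let $b=2D+1$. Extend $F$ to $\R^D$ by a network of cost at most $A_0$, and let $\chi\colon\R\to\R$ be the floor network of Proposition~\ref{prop:arithmetic}(ii), applied coordinatewise. Define $\phi(\bx)$ as the median of the $b$ numbers
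\begin{align*}
    F(\chi(\bz_i)),
    \qquad
    \bz_i=(R-1)\bx+\tfrac ib(1,\dots,1)\in[0,R)^D,
    \qquad i\in[b].
\end{align*}
Bubble sort finds the median with $O(D^2)$ applications of $\max\{y,y'\}=y+\sigma(y'-y)$ and $\min\{y,y'\}=y'-\sigma(y'-y)$, each of cost $O(1)$. Hence $\phi$ has cost $O(DA_0+D^2c)$.

In any fixed coordinate, the fractional parts of $\bz_0,\dots,\bz_{b-1}$ are spaced $1/b$ apart, so at most one exceeds $1-1/b$. Thus $\chi(\bz_i)=\lfloor\bz_i\rfloor\in[R]^D$ for all but at most $D$ indices $i$. Also, $\|\lfloor\bz_i\rfloor-R\bx\|_\infty\le2$. At least $D+1$ of the $2D+1$ numbers therefore lie in the stated convex hull. Since this is an interval, it contains their median. \qed

\section{Proof of the Main Result}
\label{app:main}

We keep the notation of Section~\ref{sec:completing}.

\medskip
\noindent\textit{Step 1: Parameters.}
Set $R=T^{3\lceil s\rceil}$. Since $K^D\le T^2$ and $N^2L^2\log N\le T^3$,
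\begin{align}
    \label{eq:R}
    \max\{K^s,K^D,IM^D\}\le R,
    \qquad
    R^{-\min\{s,1\}}\le T^{-3s}\le\epsilon_{N,L}.
\end{align}
Let $c$ be the least integer with $T^c\ge(2D+1)\Lambda R^{m+2}$. As $T\ge2$, we have $1\le c\lesssim\log(2D)$.

\medskip
\noindent\textit{Step 2: Exact evaluation on the lattice.}
For $\bk\in[R]^D$, the following program computes $F(\bk)=\widetilde f(\bk/R)$.
\begin{enumerate}
    \item Divide coordinatewise to write $K\bk=R\bbeta+\br$ with $\bbeta\in[K]^D$ and $\br\in[R]^D$. Divide again to obtain $\bgamma=\lfloor M\br/R\rfloor$. In the notation of \eqref{eq:approximant}, $\bu=\br/R$ and $\lfloor M\bu\rfloor=\bgamma$.
    \item Look up $t(\bbeta)$ and all $a_{\balpha}(\bbeta)$ at the index $\sum_{j=1}^D\beta_jK^{j-1}$. These integer tables have length $K^D\le N^2L^2\log N/\log(NL)$, as Proposition~\ref{prop:tables}(ii) requires.
    \item Look up $\Psi(t(\bbeta),\bgamma)$ at the index $t(\bbeta)M^D+\sum_{j=1}^D\gamma_jM^{j-1}$. This table has length $IM^D\le NL$, so Proposition~\ref{prop:tables}(i) applies.
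    \item Form each integer $a_{\balpha}(\bbeta)\br^{\balpha}$ by at most $m$ multiplications, and output the linear combination
    \begin{align*}
        F(\bk)=\sum_{\balpha}\frac{K^{-s}}{\balpha!\,R^{\|\balpha\|_1}}\,a_{\balpha}(\bbeta)\br^{\balpha}
        +K^{-s}\,\Psi(t(\bbeta),\bgamma).
    \end{align*}
\end{enumerate}
The program has $O(D+D^m)$ steps. By \eqref{eq:R}, all operands, coefficients, and table entries are bounded in absolute value by $\Lambda R^{m+2}\le(NL)^c\le N^{cL}$. By Propositions~\ref{prop:arithmetic} and~\ref{prop:tables}, each step has cost $O(c)$. Hence $F$ has cost $O((D+D^m)c)$.

\medskip
\noindent\textit{Step 3: Smoothing.}
Proposition~\ref{prop:median} gives $\phi\in\Fcal_{D,1}(AN,AL,1)$ with
\begin{align*}
    A\lesssim(D^2+D^{m+1})\log(2D).
\end{align*}
By padding, $A$ can be chosen to depend only on $s$ and $D$. Let $\bx\in[0,1]^D$ and $\bk\in[R]^D$ satisfy $\|\bk/R-\bx\|_\infty\le2/R$. Then \eqref{eq:error}, \eqref{eq:bounds}, and \eqref{eq:R} give
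\begin{align*}
    |F(\bk)-f(\bx)|
    \le|\widetilde f(\bk/R)-f(\bk/R)|+\Lambda(2/R)^{\min\{s,1\}}
    \lesssim D^m\epsilon_{N,L}.
\end{align*}
Since $\phi(\bx)$ is a convex combination of such values $F(\bk)$, the same bound holds for $|\phi(\bx)-f(\bx)|$. This proves Theorem~\ref{thm:main}. \qed

\end{document}
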